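\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\minhash}{\mathrm{minHash}}
\newcommand{\lift}{\mathrm{twinLift}}
\newcommand{\drop}{\mathrm{twinDrop}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The Memory Cost of Minwise Independence\\ under Insertion and Deletion of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\minhash$ algorithm sketches binary vectors using minwise independent permutations of their features. Pratap and Kulkarni showed how to update such sketches when features are inserted and deleted by position. Their guarantee for insertions needs sparse data and random positions, and they asked about dense data and adversarial updates. We determine, up to a constant factor, the memory that this problem requires. Consider $K$ independent $\eps$-minwise permutations of at most $d$ features under any fixed sequence of $T$ updates, where each update may invalidate a hash value with probability $\rho$. For $0\le\eps,\rho\le 1/100$, the optimal number of bits is
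\[
\Theta\Big(\min\Big\{\log\tbinom{d+\tau}{d},\ d\log d,\ Kd\log\tfrac1\eps\Big\}\Big),\qquad \tau=\min\{T,\lceil 1/\rho\rceil\},
\]
when ideal hash functions are free. Without any hash function, we maintain one \emph{exactly} minwise independent permutation in $O(d\log(2+T/d))$ expected bits, with logarithmic expected amortized update time. For insertions alone this is $O(d)$ bits, which is optimal even for a fixed feature set. We also prove that one $\eps$-minwise permutation costs $\frac12\log_2(1/\eps)\pm O(1)$ bits per feature over long update sequences when $\eps\ge1/d$. Finally, an adversary who chooses insertion positions adaptively forces an exact scheme to use $\log_2 d!-2d$ bits.
\end{abstract}

\section{Introduction}

Broder, Charikar, Frieze and Mitzenmacher~\cite{BCFM} identified the property of a random permutation $\pi$ on which $\minhash$ rests. View a binary vector as the set $X$ of its non-zero features, and let $\minhash_\pi(X)$ be the member of $X$ that comes first under $\pi$. If $\pi$ is \emph{minwise independent}, meaning that all members of a set are equally likely to come first, then
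\[
\Pr[\minhash_\pi(X)=\minhash_\pi(Y)]=\frac{|X\cap Y|}{|X\cup Y|}.
\]
The purpose of the notion is to save memory. A uniform permutation of $d$ features takes $\Theta(d\log d)$ bits. A minwise independent one takes $\Theta(d)$ bits, and $O(\log(d/\eps))$ bits suffice if a relative error $\eps$ is allowed~\cite{BCFM}.

Pratap and Kulkarni~\cite{PK} began the study of $\minhash$ when the feature set changes. An update inserts or deletes a column of the data matrix at a given position, and the later columns shift. They observe that the usual hash functions do not survive such an update, and they instead edit the permutation so that the surviving features keep their relative order. Existing sketches can then be updated without being recomputed. Their insertion rule ranks the new feature immediately before the feature that it displaces. This is unfair to points containing both, and their guarantee accordingly assumes a sparse point and a random position. They leave dense data and adversarial updates open.

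If the whole permutation is stored, fairness is easy to restore: give the new feature a uniformly random rank. But this takes $\Theta(d\log d)$ bits and gives up all the savings of minwise independence. At the other extreme, one can keep a short seed and recompute every sketch after every update. The substance of the question lies between these two solutions.

\medskip
\noindent\textbf{Problem statement.} How much memory is needed to keep permutations minwise independent, for all data points and under arbitrary insertions and deletions of features, if sketches are to be recomputed rarely or never?

\subsection{Our contribution}

We answer this question up to a constant factor, simultaneously in all parameters. Here $d$ bounds the dimension and $T$ the number of updates. Memory is measured in expectation. Except in Contribution~4, the updates are arbitrary but fixed in advance.

\begin{itemize}
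\item \textbf{Contribution 1: the optimal trade-off} (Theorem~\ref{thm:main}). For $K$ independent $\eps$-minwise permutations with recomputation rate $\rho$, the optimal memory is
\[
\Theta\Big(\min\Big\{\log\tbinom{d+\tau}{d},\ d\log d,\ Kd\log\tfrac1\eps\Big\}\Big),\qquad \tau=\min\{T,\lceil1/\rho\rceil\}.
\]
Shared randomness is free in this statement, so no choice of hash function avoids the lower bound. In particular, over $d$ updates, a state of $O(\log d)$ bits forces a constant recomputation rate. With $K\ge\log d$ permutations and no recomputation, $d^{1.01}$ updates already force $\Omega(d\log d)$ bits, even for $\eps=1/100$.

\item \textbf{Contribution 2: exact minwise independence in optimal memory} (Theorems~\ref{thm:insert} and~\ref{thm:delete}). We maintain an exactly minwise independent permutation in $O(d\log\min\{d,2+T/d\})$ bits, counting all stored randomness. Surviving features never change their order. Updates take $O(\log d)$ expected amortized time. Insertions alone cost $O(d)$ bits. By Contribution~1, the extra logarithmic factor caused by deletions is necessary.

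\item \textbf{Contribution 3: a sharp bound for one approximate permutation} (Theorem~\ref{thm:sharp}). For $\eps\ge1/d$, $T\ge2d/\eps$ and no recomputation, the optimal memory is $\frac d2\log_2(1/\eps)\pm O(d)$.

\item \textbf{Contribution 4: adaptive adversaries} (Theorem~\ref{thm:adaptive}). If insertion positions may depend on the permutations seen so far, exact fairness requires $\log_2d!-2d$ bits, even without deletions. Storing the whole permutation is then optimal up to $O(d)$ bits.
\end{itemize}

\subsection{Our techniques and their advantages}

The static construction in~\cite{BCFM} splits the features into two random halves and uses one recursive permutation for both. This is harmless because only one half decides the minimum of a given set. We borrow this idea of sharing, but matching the halves by rank does not survive an insertion. We instead give each feature a random leading bit and let it share \emph{all its remaining bits} with a list neighbour whose leading bit is different. A constant fraction of the features find such a partner in expectation, wherever they are inserted. The pairs never cross, so they can be stored as parentheses. Repeating the construction on the shared tails gives a forest of linear size.

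Our lower bounds recover the adversary's choices from the final permutations. For long sequences, the adversary repeatedly inserts a block of features and deletes all but a random one. A rank statistic of Cram\'er--von Mises type~\cite{Anderson} shows that the members of a block are spread out in the permutation, so the rank of the survivor carries information about which member it was. These arguments use fairness only on sets of size two and three. They therefore apply to very sparse data as well.

\subsection{Applicability to other sketches, and related work}

If features arrive with permanent identifiers, one can hash the identifiers and the problem is static. Our results concern features addressed by position, as in~\cite{PK}. A deterministic version of our forest \emph{creates} permanent identifiers in optimal memory (Theorem~\ref{thm:names}). These can replace positions as the input to any hash-based sketch, such as one permutation hashing~\cite{OPH} or $b$-bit minwise hashing~\cite{bbit}.

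For a fixed feature set, Takei, Itoh and Shinozaki~\cite{TIS} constructed exact families of optimal size. Explicit approximate families were given by Indyk~\cite{Indyk} and more recently by Chen, Huang and Li~\cite{CHL}. None of these handles shifting positions. Holland's succinct indexed list~\cite{Holland} stores arbitrary given identifiers, and so needs $\Omega(d\log d)$ bits. Weidner~\cite{Weidner} compresses runs of identifiers for text editing while retaining the deleted ones. The metadata lower bound of Attiya et al.~\cite{Attiya} concerns concurrent replicas, which our model does not have. Rounding hash values on a logarithmic scale, as we do in Section~\ref{sec:round}, is used in HyperMinHash~\cite{HMH} and SetSketch~\cite{Ertl}. What we add there is a tie-breaking rule with quadratic error and a matching lower bound.

\paragraph{Organization of the paper.} Section~\ref{sec:background} defines the model. Sections~\ref{sec:insert} and~\ref{sec:delete} give the algorithms. Section~\ref{sec:lower} proves the optimal trade-off, Section~\ref{sec:adaptive} treats adaptive insertions, and Section~\ref{sec:conclusion} lists open questions.

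\section{Background}\label{sec:background}

Logarithms are binary unless a base is shown, and $1/0=\infty$. We identify a permutation $\pi$ with the order in which $x\prec y$ when $\pi(x)<\pi(y)$. The words \emph{position}, \emph{left} and \emph{right} refer to the list of features. The expression $\min X$ refers to $\prec$.

\begin{definition}[Minwise independence~\cite{BCFM}]
A random order is \emph{$\eps$-minwise} if, for every set $X$ of features and every $x\in X$,
\[
\Big|\Pr[\min X=x]-\frac1{|X|}\Big|\le\frac{\eps}{|X|}.
\]
It is \emph{exactly} minwise independent if $\eps=0$.
\end{definition}

An \emph{update sequence} starts from a list of at most $d$ features and makes at most $T$ updates. Each update inserts a new feature at a given position or deletes the feature at a given position. The list never has more than $d$ features. We assume $d\ge6$ and $T\ge1$.

\begin{definition}[Scheme]\label{def:scheme}
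A \emph{scheme} with parameters $(d,T,K,\eps,\rho)$ receives the initial dimension and then the updates, one at a time. It may toss private coins, and it has free access to a shared random string $\omega$. Between updates it keeps a state $M$ from a prefix-free set of binary strings. Together, $M$ and $\omega$ determine $K$ permutations of the current positions. For every fixed update sequence we require the following.
\begin{enumerate}
\item[(i)] At every time, including the start, the $K$ orders are independent and each is $\eps$-minwise.
\item[(ii)] For each order, each update, and each non-empty set $X$ of features present both before and after that update, $\min X$ changes with probability at most $\rho$.
\end{enumerate}
We call $\rho$ the \emph{recomputation rate}. The \emph{memory} of the scheme is the maximum of $\E|M|$ over all update sequences and times. Let $S(d,T,K,\eps,\rho)$ be the infimum of the memory over all schemes. A scheme is \emph{self-contained} if it never reads $\omega$.
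\end{definition}

\begin{remark}[Updating sketches]
When $\rho=0$, sketches are updated much as in~\cite{PK}. Store the position of $\min X$ and shift it when necessary. If a new feature belongs to $X$, compare it with the stored minimum. If the minimum itself is deleted, scan $X$ again; this has probability at most $(1+\eps)/|X|$. Each hash value thus costs at most $1+\eps$ expected comparisons per update.
\end{remark}

We use standard facts about entropy~\cite{CT}, including Fano's inequality and $H(M\mid\omega)\le\E|M|$. For a random probability vector $p$, two applications of Jensen's inequality give
\begin{equation}\label{eq:renyi}
\E H(p)\ \ge\ -\frac1{s-1}\log\E\sum_vp_v^s\qquad(s=2,3).
\end{equation}
We also use the estimate
\begin{equation}\label{eq:binom}
\log\binom{d+\tau}{d}=
\begin{cases}
\Theta(\tau\log(2d/\tau))&\text{if }1\le\tau\le d,\\
\Theta(d\log(2\tau/d))&\text{if }\tau\ge d.
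\end{cases}
\end{equation}
Running times are for a word RAM with $\Theta(\log d)$-bit words, after $O(d\log d)$ expected preprocessing time.

\section{Algorithm for feature insertion}\label{sec:insert}

Let $J=\lceil\log_{5/4}d\rceil$. A \emph{twin forest} consists of lists $N_0,\dots,N_J$, called levels. The nodes of $N_0$ are the features, in positional order. The nodes of $N_J$ are the \emph{roots}, and we store an explicit \emph{root order} on them.

Every node $v$ on a level $j<J$ has a bit $\beta(v)$ and a parent on level $j+1$. A parent has either one child, which we call \emph{single}, or two children \emph{with different bits}, which we call \emph{twins}. The child that arrived first is the \emph{elder}. The nodes of $N_{j+1}$ are listed in the same order as their elder children in $N_j$.

For a feature $x$, let $a_j(x)$ be its ancestor on level $j$, with $a_0(x)=x$. Its \emph{key} is the string
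\[
\beta(a_0(x))\,\beta(a_1(x))\cdots\beta(a_{J-1}(x)).
\]
Features are ordered lexicographically by their keys, so the bit on level $0$ is the most significant. Ties are broken by the root order. To insert a feature at position $m$, we call $\lift(0,m)$. The initial features are inserted in the same way.

\begin{algorithm}[ht]
\DontPrintSemicolon
Insert a new node $v$ at position $m$ of $N_j$.\;
\If{$j=J$}{Give $v$ a uniformly random rank in the root order and \Return $v$.}
Let $\beta(v)$ be a fresh fair coin.\label{line:coin}\;
\eIf{an immediate neighbour $u$ of $v$ in $N_j$ is single and $\beta(u)\ne\beta(v)$}
{Give $v$ the parent of $u$, preferring the left neighbour if both qualify.}
{Declare $v$ an elder, and let $m'$ be its rank among the elders of $N_j$.\;
Give $v$ the parent $\lift(j+1,m')$.}
\Return $v$.
\caption{$\lift(j,m)$.}\label{alg:lift}
\end{algorithm}

\begin{example}\label{ex:lift}
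Suppose the first feature $x$ gets the key $01s$, where $s$ has $J-2$ bits. Insert $y$ to its right, with coin $1$. Then $y$ becomes the twin of $x$ and has key $11s$. Now insert $z$ between them, with coin $0$. Neither neighbour is single, so $z$ gets a new parent. If the coin of this parent is $0$, it becomes the twin of the parent of $x$, and $z$ has key $00s$. Thus $z\prec x\prec y$.
\end{example}

\begin{theorem}\label{thm:insert}
For sequences of insertions, Algorithm~\ref{alg:lift} gives a self-contained scheme with $K=1$, $\eps=\rho=0$ and memory $O(d)$. It tosses at most $5d+O(\log d)$ coins in expectation. An insertion takes $O(\log d)$ expected amortized time, and two given features are compared in $O(\log d)$ expected time.
\end{theorem}

We prove the theorem using Propositions~\ref{prop:exact}, \ref{prop:shrink} and~\ref{prop:encode}. Fix the update sequence. Give each level its own sequence of coins, so that the $i$-th node created on a level receives the $i$-th coin of that level. We identify nodes by their creation numbers. Let $\F_j$ be generated by the coins of the levels below $j$. No level influences the levels below it, so the following hold.
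\begin{enumerate}
\item[(A)] The insertions made into $N_j$, and the ancestors $a_j(x)$, are determined by $\F_j$.
\item[(B)] For $j<J$, given $\F_j$, the bits of distinct nodes on level $j$ are independent and fair.
\item[(C)] Given $\F_J$, the root order is uniform.
\end{enumerate}

\begin{prop}\label{prop:exact}
The order is well defined and exactly minwise independent. Two given features agree on their first $j$ key bits with probability $2^{-j}$, for $j\le J$.
\end{prop}

\begin{proof}
A node has at most one child with a given bit. Hence $a_j(x)$ and the first $j$ key bits of $x$ determine $x$, by descending the forest. In other words,
\begin{equation}\label{eq:distinct}
\text{distinct features with the same first $j$ key bits have distinct ancestors on level $j$.}
\end{equation}
For $j=J$, this shows that the root order breaks all ties. Together with (A) and (B), it also gives the second assertion.

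Fix a non-empty set $X$. Put $X_0=X$, and let $X_{j+1}$ consist of the $x\in X_j$ that minimize $\beta(a_j(x))$. The set $X_j$ is determined by $\F_j$, and its members share their first $j$ key bits. By (A), (B) and~\eqref{eq:distinct}, given $\F_j$, their next bits are independent and fair.

Put $u_j(x)=\mathbf 1[x\in X_j]/|X_j|$. By symmetry, $\E[u_{j+1}(x)\mid\F_j]$ is the same for all $x\in X_j$. It vanishes outside $X_j$ and sums to $1$, so it equals $u_j(x)$. By (C) and~\eqref{eq:distinct}, $\Pr[\min X=x\mid\F_J]=u_J(x)$. Therefore $\Pr[\min X=x]=u_0(x)=1/|X|$ for all $x\in X$.
\end{proof}

\begin{prop}\label{prop:shrink}
After $n\ge1$ features have been inserted, the number $n_j$ of nodes on level $j$ satisfies $\E n_j\le1+(n-1)(4/5)^j$.
\end{prop}

\begin{proof}
Condition on $\F_j$, so that level $j<J$ receives a fixed sequence of $n_j$ insertions. Let $P$ be the number of twin pairs formed on this level. Then $n_{j+1}=n_j-P$.

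Call a gap of the list \emph{bad} if no single node is adjacent to it. We include the gaps at the ends, so the empty list has one gap, which is bad. An insertion into a bad gap creates a single node and lowers the number of bad gaps by one. An insertion that forms a pair raises this number by at most three, since three gaps touch the new pair. Other insertions leave it unchanged. Hence at most $1+3P$ insertions go into bad gaps.

An insertion into any other gap forms a pair with conditional probability at least $1/2$. The expected number of such insertions is therefore at most $2\E[P\mid\F_j]$. Thus $n_j\le1+5\E[P\mid\F_j]$, and $\E[n_{j+1}-1\mid\F_j]\le\frac45(n_j-1)$.
\end{proof}

\begin{prop}\label{prop:encode}
A level $j<J$ with $n$ nodes can be stored in $O(n+\log d)$ bits, and the roots in $O(\log d)$ bits each. Inserting, changing or erasing a node, finding its twin or its parent, and comparing two roots each take $O(\log d)$ time.
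\end{prop}

\begin{proof}
Twins are adjacent when they are paired, so a new pair crosses no earlier pair. Later operations preserve the left-to-right order of existing nodes. Hence no two pairs ever cross.

Store the level as a string with one symbol per node. The symbol records the bit, whether the node is an elder, and whether it is single, a left twin or a right twin. Reading left and right twins as parentheses, we find a twin by parenthesis matching. To find a parent, we take the rank of its elder child among the elders and select the node of that rank on the next level.

These string operations are standard~\cite{NS}. Cut the string into blocks of $\Theta(\log d)$ symbols and put them at the leaves of a balanced tree. Each tree node stores symbol counts and the minimum prefix excess of the parentheses. This takes $O(n+\log d)$ bits and $O(\log d)$ time per operation. The roots are kept in linked balanced trees with subtree sizes, one for the list and one for the root order. All records have $O(\log d)$ bits. We keep them in one array and fill any hole with the last record.
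\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:insert}]
Keys never change, and neither does the relative order of two roots. So $\rho=0$, and Proposition~\ref{prop:exact} gives $\eps=0$. By Proposition~\ref{prop:shrink}, $n\le d$ insertions create at most $5n+J+1$ nodes and at most two roots in expectation. A root uses $O(\log d)$ coins in expectation, and every other node uses one. Proposition~\ref{prop:encode} now gives the bounds on memory and insertion time. A comparison stops at the first differing bit, so it visits $O(1)$ levels in expectation by Proposition~\ref{prop:exact}.
\end{proof}

\section{Algorithms for feature deletion}\label{sec:delete}

We now allow arbitrary mixtures of insertions and deletions.

\subsection{Exact minwise independence -- $\drop$}

If $T>d^{3/2}$, we store the permutation explicitly in two linked balanced trees and give each new feature a uniformly random rank. Assume from now on that $T\le d^{3/2}$.

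Count the initial features as insertions, and divide the insertions into \emph{epochs} of $d$ each. There are at most $R=\lceil1+T/d\rceil\le\sqrt d+2$ epochs. Each epoch builds its own twin forest with its own coins, and all forests share one root order. A forest is \emph{closed} after its $d$-th insertion. Features are still compared by their keys and then by their roots.

Each node gets one further bit, a \emph{mark}. We also keep an \emph{epoch string}, which lists the epochs of the current features from left to right. The $r$-th occurrence of $e$ in this string corresponds to the $r$-th unmarked node on level $0$ of forest $e$.

To insert a feature, we insert the current epoch into the epoch string. If it becomes the $r$-th occurrence, we call $\lift$ on level $0$ just after the $(r-1)$-th unmarked node, or at the front if $r=1$. To delete a feature, we mark its node and remove its symbol from the epoch string. If its forest is closed, we then call $\drop$ on the node. When a forest closes, we call $\drop$ in turn on each marked node of level $0$ that is still stored.

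\begin{algorithm}[ht]
\DontPrintSemicolon
\uIf{$v$ is a root}{Erase $v$ from its level and from the root order.}
\ElseIf{$v$ is single or its twin is marked}{Let $u$ be the parent of $v$.\;
Erase the children of $u$, mark $u$, and call $\drop(u)$.}
\caption{$\drop(v)$, for a marked node $v$ of a closed forest.}\label{alg:drop}
\end{algorithm}

An elder is erased exactly when its parent is marked. Thus the $r$-th stored elder on a level is a child of the $r$-th \emph{unmarked} node on the next level. With this change to the parent query, Proposition~\ref{prop:encode} still applies.

\begin{example}
Suppose the configuration of Example~\ref{ex:lift} lies in a closed forest. Deleting $x$ only marks it, since its twin $y$ is present. Deleting $y$ then erases both nodes and marks their parent. That parent stays, because its twin is the unmarked parent of $z$.
\end{example}

\begin{theorem}\label{thm:delete}
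There is a self-contained scheme with $K=1$, $\eps=\rho=0$ and memory $O(d\log\min\{d,2+T/d\})$. An update takes $O(\log d)$ expected amortized time, and two given features are compared in $O(\log d)$ expected time.
\end{theorem}

\begin{proof}
The case $T>d^{3/2}$ is immediate. Otherwise, no node is erased while its forest is growing. So each forest is built by Algorithm~\ref{alg:lift} from a fixed insertion sequence, and (A) and (B) hold jointly for all forests. The sequence of insertions and erasures of roots is determined by $\F_J$. Both operations preserve uniformity of the root order, so (C) holds. No ancestor of a current feature is ever marked. Hence $\rho=0$, and the proof of Proposition~\ref{prop:exact} applies unchanged.

In a closed forest, every stored marked node has an unmarked twin. By induction on the level, every unmarked node is an ancestor of a current feature. The closed forests therefore store at most $2d$ nodes on each level in total, and the open forest stores at most $d$. By Proposition~\ref{prop:shrink}, the expected number of stored nodes is at most
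\[
\sum_{j=0}^J\min\big\{3d,\ R+Rd(4/5)^j\big\}\ \le\ R(J+1)+3d\lceil\log_{5/4}R\rceil+5d=O(d\log R).
\]
There are at most $2R$ roots in expectation. The roots and the additive overhead of all levels cost $O(R\log^2d)=O(d)$ bits.

For the epoch string we use the result of Navarro and Nekrich~\cite{NN}. A string of length at most $d$ over $R\ge2$ symbols can be kept in $O(d\log R+R\log d)$ bits, with access, rank and select in $O(\log d)$ time and insertions and deletions in $O(\log d)$ amortized time. The total memory is $O(d\log R)$.

Finally, each node is created, marked and erased at most once, and the scan of a closing forest is charged to its $d$ insertions. The time bounds follow as in Theorem~\ref{thm:insert}.
\end{proof}

\subsection{Many permutations -- permanent names}

A \emph{naming} assigns each feature a string that does not change while the feature is present. Current features must have distinct names, and a name must be computable from the position and the stored state.

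\begin{theorem}\label{thm:names}
There is a deterministic naming with names of $O(\log d)$ bits whose state has $O(\min\{\log\binom{d+T}d,\ d\log d\})$ bits in the worst case.
\end{theorem}

\begin{proof}
If $T>d^{3/2}$, store a table of names from $\{1,\dots,d\}$ and reuse the free ones. By~\eqref{eq:binom}, this meets the bound.

Otherwise, discard the root order and change line~\ref{line:coin} of Algorithm~\ref{alg:lift}. If $v$ has a single neighbour, give $v$ the bit opposite to that of the leftmost such neighbour. If it has none, give it $0$. Every insertion into a gap that is not bad now forms a pair, so the bound of Proposition~\ref{prop:shrink} holds deterministically. In particular, a forest has at most one root. By~\eqref{eq:distinct}, the epoch and the key together form a valid name. For $d\le T\le d^{3/2}$, the count in the proof of Theorem~\ref{thm:delete} and~\eqref{eq:binom} give the bound.

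For $T<d$, name each initial feature by its initial position. Put only the new features into a forest, which never closes, and use one extra bit to separate the two kinds of names. Concatenating the level strings stores this forest in $O(T+\log d)$ bits. In place of the epoch string, keep a string over $\{\textsf{old},\textsf{deleted old},\textsf{new}\}$. It lists all initial features and all current new features, in an order consistent with their positions. Its length is at most $d+T$, and at most $T$ of its symbols differ from $\textsf{old}$. So it takes $\log\binom{d+T}{T}+O(T+\log d)$ bits. Since $\binom{d+T}T\ge\max\{2^T,d\}$, the bound follows.
\end{proof}

\subsection{Unlimited updates -- rounded priorities}\label{sec:round}

Let $0<\eps\le1$ and $\eta=\sqrt{\eps/2}$. Each feature receives an independent label $\lfloor\log_{1+\eta}Z\rfloor$, where $Z$ is a standard exponential variable. Smaller labels come first. One coin, tossed at the start, decides whether all ties are broken from left to right or from right to left. An update simply inserts or deletes a label.

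\begin{theorem}\label{thm:round}
For every $T$, this is a self-contained scheme with $K=1$, error $\eps$, $\rho=0$ and memory $\frac d2\log(1/\eps)+O(d)$.
\end{theorem}

\begin{proof}
Surviving features keep their labels and their left-to-right order, so $\rho=0$. A label has expected absolute value $O(1/\eta)$. Store its remainder modulo $\lceil1/\eta\rceil$ in binary and its quotient in signed unary. This takes $\log(1/\eta)+O(1)$ expected bits.

Let $|X|=k\ge2$, and let $x\in X$ have $a$ members of $X$ to its left and $b=k-1-a$ to its right. For $j\in\mathbb Z$, put $e_j=(1+\eta)^j$, $q=\exp(-e_j)$ and $r=\exp(-e_{j+1})$. The probability that $x$ has label $j$ and is the minimum equals
\[
P_j=(q-r)\,\frac{q^ar^b+q^br^a}{2}.
\]
We compare it with $I_j=\int_r^qu^{k-1}\,du$, noting that $\sum_jI_j=1/k$. Both $P_j$ and $I_j$ lie between
\[
(q-r)(qr)^{(k-1)/2}\qquad\text{and}\qquad(q-r)\,\frac{q^{k-1}+r^{k-1}}2.
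\]
For $P_j$, this follows from the AM--GM inequality and $(q^a-r^a)(q^b-r^b)\ge0$. For $I_j$, it follows from the convexity of $u^{k-1}$ and $(q+r)/2\ge\sqrt{qr}$. Write $y_j=ke_j$. Since $r=q\exp(-\eta e_j)$,
\[
|P_j-I_j|\le\frac{q-r}2\big(q^{(k-1)/2}-r^{(k-1)/2}\big)^2\le\frac{k^2(\eta e_j)^3q^k}{8}=\frac{\eta^2}{8k}\cdot\eta y_j^3\exp(-y_j).
\]
Moreover, $\eta y_j^3\exp(-y_j)\le(1+\eta)^3\int_{y_{j-1}}^{y_j}y^2\exp(-y)\,dy$. These integrals sum to $2$, and $\eta\le1$. Therefore $\sum_j|P_j-I_j|\le2\eta^2/k=\eps/k$.
\end{proof}

\section{Lower bounds and the optimal trade-off}\label{sec:lower}

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge6$, $T\ge1$, $K\ge1$ and $0\le\eps,\rho\le1/100$. Put $\tau=\min\{T,\lceil1/\rho\rceil\}$. Then, with absolute implied constants,
\[
S(d,T,K,\eps,\rho)=\Theta\Big(\min\Big\{\log\tbinom{d+\tau}{d},\ d\log d,\ Kd\log\tfrac1\eps\Big\}\Big).
\]
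\end{theorem}

\begin{theorem}\label{thm:sharp}
If $1/d\le\eps\le1/100$ and $T\ge2d/\eps$, then $S(d,T,1,\eps,0)=\frac d2\log(1/\eps)\pm O(d)$.
\end{theorem}

We prove these theorems using Propositions~\ref{prop:few}--\ref{prop:many}. In the lower bounds we absorb the private coins into $\omega$, so that the scheme is deterministic given $\omega$. We draw a random update sequence independently of $\omega$ and let $M$ be the final state. The memory is at least the mutual information between $M$ and this sequence, given $\omega$.

\subsection{Few updates}

\begin{prop}\label{prop:few}
Let $\eps\le1/100$, and let $t$ be an integer with $1\le t\le\min\{T,\ d/6,\ 1/(10\rho)\}$. Then every scheme has memory $\Omega(t\log(d/t))$, even for insertions alone.
\end{prop}

\begin{proof}
We use only the first order. Put $h=\lfloor\log(d/(3t))\rfloor\ge1$ and $L=2^h$. The initial list consists of $t$ consecutive blocks, each made of $L-1$ consecutive triples of features. For each block, choose $G\in\{0,\dots,L-1\}$ uniformly and independently, and insert one feature into the block after exactly $G$ of its triples. The final dimension is at most $3tL\le d$. The final positions of the block boundaries do not depend on the choices.

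Reveal the $th$ bits of the choices block by block, most significant bit first. We predict each bit from $M$, $\omega$ and the earlier bits. The next bit is the indicator of $G\ge\ell$, for some $\ell\in\{1,\dots,L-1\}$ determined by the earlier bits. Let $V$ be the event that the middle feature of the $\ell$-th triple of this block is the minimum of that triple in the initial order. It is determined by $\omega$ and the earlier bits, and $\Pr[V]\ge(1-\eps)/3\ge0.33$.

Consider the final positions $3\ell-1$ and $3\ell$ within the block. If $G\ge\ell$, they hold the middle and right features of the triple. If $G<\ell$, they hold its left and middle features. When $V$ occurs, we predict $G\ge\ell$ exactly if the feature at $3\ell-1$ precedes the feature at $3\ell$ in the final order. This prediction can fail only if the minimum of the triple has changed. For every fixed update sequence, such a change has probability at most $\rho t\le0.1$.

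When $V$ does not occur, we predict $0$, which is wrong with conditional probability $1/2$. The total error probability is at most $0.335+0.1<0.44$. By Fano's inequality, each bit contributes a positive absolute constant to the mutual information. The chain rule gives memory $\Omega(th)=\Omega(t\log(d/t))$.
\end{proof}

\subsection{Many updates}

The first step shows that a minwise order cannot crowd many given features into one gap between reference features.

\begin{prop}\label{prop:spread}
Let $\prec$ be $\eps$-minwise, and let $A$ and $N$ be fixed disjoint sets of $n\ge1$ and $m\ge1$ features. Put $w(z)=|\{y\in A:z\prec y\}|$, and let $p_v$ be the fraction of $z\in N$ with $w(z)=v$. Then
\[
\E\sum_vp_v^3\le\frac{33}{\min\{m,n,1/\eps\}}.
\]
\end{prop}

\begin{proof}
For $z\in N$, put $f(z)=|\{y\in N:z\prec y\}|$. Consider
\[
D=\frac1m\sum_{z\in N}\Big(\frac{f(z)}m-\frac{w(z)}n\Big)^2.
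\]
The values $f(z)$ are distinct integers. The squared distances of $s$ distinct integers from any real number sum to at least $(s^3-s)/12$. Applying this to each class on which $w$ is constant gives
\begin{equation}\label{eq:D}
12D\ge\sum_vp_v^3-\frac1{m^2}.
\end{equation}

For a fixed $z\in N$, write $f(z)/m-w(z)/n=\sum_y\gamma_y\mathbf 1[z\prec y]$. Here $\gamma_y=1/m$ on $N\setminus\{z\}$ and $\gamma_y=-1/n$ on $A$. Thus $\sum\gamma_y=-1/m$, $\sum|\gamma_y|\le2$ and $\sum\gamma_y^2\le1/m+1/n$. The probability that $z$ precedes both $y$ and $y'$ is within $\eps/2$ of $1/3$ when $y\ne y'$, and within $\eps/2$ of $1/2$ when $y=y'$. Expanding the square and averaging over $z$ gives
\[
\E D\le\frac1{3m^2}+\frac16\Big(\frac1m+\frac1n\Big)+2\eps.
\]
With~\eqref{eq:D}, this yields $\E\sum_vp_v^3\le5/m^2+2/m+2/n+24\eps$, which implies the claim.
\end{proof}

We next describe the \emph{selection experiment}. Start with $a$ features and run $r$ rounds. In round $i$, append a block of $b_i$ features. Then choose a uniformly random index $c_i\in\{1,\dots,b_i\}$ and delete every member of the block except the $c_i$-th, which is the \emph{survivor}.

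The \emph{anchors} of round $i$ are the leftmost $n_i$ features, where $n_i\le a+i-1$. Fix $k\le K$. For a member $z$ of the block and $\ell\le k$, let $w^\ell(z)$ count the anchors that follow $z$ in the $\ell$-th order at the moment the block is complete. The \emph{signature} of $z$ is $(w^1(z),\dots,w^k(z))$. Let $W_i$ be the signature of the survivor, and let $W_i'$ consist of the same counts evaluated in the final orders.

\begin{prop}\label{prop:info}
If the experiment respects the limits $d$ and $T$, then the memory is at least
\[
\sum_{i=1}^r\big(H(W_i\mid\omega,c_{<i})-H(W_i\mid W_i')\big).
\]
\end{prop}

\begin{proof}
The memory is at least $I(M;c_1,\dots,c_r\mid\omega)=\sum_iI(M;c_i\mid\omega,c_{<i})$. Since $W_i$ is a function of $\omega$ and $c_{\le i}$, the $i$-th term is at least
\[
H(W_i\mid\omega,c_{<i})-H(W_i\mid M,\omega,c_{<i}).
\]
The survivor ends at position $a+i$, and its anchors stay at positions $1,\dots,n_i$. So $W_i'$ is a function of $M$ and $\omega$, and the subtracted term is at most $H(W_i\mid W_i')$.
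\end{proof}

\begin{prop}\label{prop:many}
Let $Q$ be an integer with $100\le Q\le1/\eps$. If $n_i=Q$ and $b_i=Q^{2k}$, then
\[
H(W_i\mid\omega,c_{<i})\ge\frac k{15}\log Q-1.
\]
\end{prop}

\begin{proof}
Fix $c_{<i}$. The updates up to the completion of the block are then fixed, so Definition~\ref{def:scheme}(i) applies. Fix a member $y$ of the block and $\ell\le k$. Call a member $z$ \emph{close} to $y$ in order $\ell$ if $\Pr[w^\ell(z)=w^\ell(y)]>Q^{-1/15}$.

Fewer than $Q$ members are close to $y$ in order $\ell$. Otherwise, let $N$ consist of $Q$ such members, and let $\phi$ be the fraction of $z\in N$ with $w^\ell(z)=w^\ell(y)$. Then
\[
\E\phi^3\ge(\E\phi)^3>Q^{-1/5}\ge33/Q.
\]
This contradicts Proposition~\ref{prop:spread}, because $\phi^3\le\sum_vp_v^3$.

If $z$ is close to $y$ in none of the $k$ orders, independence of the orders shows that their signatures agree with probability at most $Q^{-k/15}$. Two independent uniform members of the block therefore have equal signatures with probability at most
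\[
kQ/Q^{2k}+Q^{-k/15}\le2Q^{-k/15},
\]
where we used $kQ\le Q^k$. Apply~\eqref{eq:renyi} with $s=2$ to the distribution of $W_i$ given $\omega$, and average over $c_{<i}$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} If $\eps>0$, then $K$ independent copies of the scheme in Theorem~\ref{thm:round} use $O(Kd\log(1/\eps))$ bits.

For the other two terms, use the naming of Theorem~\ref{thm:names} for $\tau$ updates. Order the names by $K$ independent uniform permutations of the name space, read from $\omega$. If $\tau<T$, choose a uniform residue modulo $\tau$ with private coins. After each update whose number has this residue, restart the naming with the current list as its initial list.

The $K$ orders are independent and uniform at every time. Surviving features change their order only at a restart, and a given update triggers a restart with probability $1/\tau\le\rho$. If $\tau\le d^{3/2}$, the counter takes $O(\log d)$ bits, which is within the bound. If $\tau>d^{3/2}$, the naming is a table that works for any number of updates, and we omit the restarts.

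\medskip
\emph{Lower bound.} Apply Proposition~\ref{prop:few} with $t=\lfloor\min\{T,d/6,1/(10\rho)\}\rfloor$. We have $t=\Theta(\min\{\tau,d\})$ and $t\le\min\{\tau,d/6\}$. By~\eqref{eq:binom}, this proves the theorem when $\tau\le d$, and it gives $\Omega(d)$ when $\tau>d$.

Suppose that $\tau>d$, and put
\[
U=\tfrac12\sqrt{\min\{d,\tau/d\}},\qquad\Lambda=\min\{\log U,\ K\log(1/\eps)\}.
\]
By~\eqref{eq:binom}, the bound to be proved is $\Omega(d\max\{1,\Lambda\})$. So we may assume $\Lambda\ge360$. Define
\[
Q=\big\lfloor\min\{1/\eps,\sqrt U\}\big\rfloor,\qquad k=\min\Big\{K,\Big\lfloor\frac{\log U}{2\log Q}\Big\rfloor\Big\},\qquad b=Q^{2k}.
\]
Then $Q\ge100$, $k\ge1$ and $Q\le b\le U\le d/4$. We also have $k\log Q\ge\Lambda/4$. If $k=K$, this follows from $\log Q\ge\frac12\min\{\log(1/\eps),\frac12\log U\}$. Otherwise, it follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

Run the selection experiment with $a=n_i=Q$, $b_i=b$ and $r=\lfloor d/2\rfloor$. The dimension is at most $Q+r+b\le d$. The number of updates is at most $2br\le bd\le\tau$.

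For $W_i\ne W_i'$ to occur, the survivor must change its order relative to one of the $Q$ anchors in one of the $k$ orders. Fix all the choices $c_1,\dots,c_r$ and apply Definition~\ref{def:scheme}(ii) to these pairs. This gives $\Pr[W_i\ne W_i']\le kQ\rho bd$. A signature takes at most $(Q+1)^k\le2^{kQ}$ values. Since $(kQ)^2\le b$ and $\rho\tau\le2$, Fano's inequality gives
\[
H(W_i\mid W_i')\le1+(kQ)^2\rho bd\le1+\rho dU^2\le1+\rho\tau/4\le2.
\]
By Propositions~\ref{prop:info} and~\ref{prop:many}, the memory is at least $r(\Lambda/60-3)\ge r\Lambda/120=\Omega(d\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Theorem~\ref{thm:round} gives the upper bound. For the lower bound, put $B=\lfloor1/\eps\rfloor\le d$. Run the selection experiment with $a=k=1$, $r=d-1$, $n_i=i$ and $b_i=\min\{B,d-i\}$. It has dimension at most $d$ and makes at most $2Bd\le T$ updates.

Since $\rho=0$, we have $W_i=W_i'$ almost surely. For each fixed $c_{<i}$, apply Proposition~\ref{prop:spread} to the whole block and then~\eqref{eq:renyi} with $s=3$. By Proposition~\ref{prop:info}, the memory is at least
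\[
\frac12\sum_{i=1}^{d-1}\log\frac{\min\{B,i,d-i\}}{33}\ \ge\ \frac{d-1}2\log\frac B{33}-\sum_{i=1}^B\log\frac Bi.
\]
The last sum equals $\log(B^B/B!)\le B\log e$. Hence the memory is at least $\frac d2\log(1/\eps)-O(d)$.
\end{proof}

\begin{remark}
Taking $\eps=\rho=0$ in Theorem~\ref{thm:main} shows that Theorem~\ref{thm:delete} is optimal for $T\ge d$. It also shows that Theorem~\ref{thm:names} is optimal for all $T$, since every naming yields a scheme. For $\eps>0$ and $\rho=0$, the naming scheme becomes self-contained if we order the names by $K$ independent members of a static $\eps$-minwise family. Such families of size $O(n^2/\eps^2)$ exist on $n$ points~\cite{BCFM}, so this adds $O(K\log(d/\eps))$ bits.
\end{remark}

\section{Adaptive feature insertion}\label{sec:adaptive}

Start from the empty list and insert features $z_1,\dots,z_d$ in this order. An \emph{adaptive adversary} chooses each position after seeing $\omega$, the earlier positions and the earlier permutations. It does not see the private coins, which we now keep separate from $\omega$.

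Giving each new feature a uniformly random rank keeps the order on $z_1,\dots,z_t$ uniform against every such adversary. This takes $\log d!+O(\log d)$ bits. No scheme can do much better, even if it only has to be fair to pairs.

\begin{theorem}\label{thm:adaptive}
Suppose that a scheme never changes the relative order of existing features. Suppose also that $\Pr[z_t\prec z_s]=1/2$ for all $s<t\le d$ against every adaptive adversary. Then its memory is at least $\log d!-2d$.
\end{theorem}

\begin{proof}
Let $m_t$ be the position at which $z_t$ is inserted, and let $r_t$ be its rank among $z_1,\dots,z_t$. Write $h_t=(\omega,m_1,r_1,\dots,m_t,r_t)$. Let $p_t(r\mid h,m)$ be the probability that $r_t=r$, given $h_{t-1}=h$ and $m_t=m$. It does not depend on the adversary's strategy, because the adversary acts only on the history.

We first show that it does not depend on $m$ either. Choose $m_1,\dots,m_{t-1}$ uniformly and independently, and fix $s<t$. One adversary now chooses $m_t$ to maximize $\Pr[z_t\prec z_s\mid h_{t-1},m_t]$, and another chooses it to minimize this quantity. Both obtain expectation $1/2$, so the maximum and the minimum agree almost surely. The event $z_t\prec z_s$ says that $r_t$ is at most the rank of $z_s$ among $z_1,\dots,z_{t-1}$. As $s$ varies, this rank takes all the values $1,\dots,t-1$. Hence, for almost every history, the entire distribution $p_t(\cdot\mid h,m)$ is the same for all $m$. We write it as $p_t(\cdot\mid h)$.

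Now choose all $d$ positions uniformly and independently. For almost every $\omega$,
\begin{equation}\label{eq:history}
\Pr[m_1,r_1,\dots,m_d,r_d\mid\omega]=\frac1{d!}\prod_{t=1}^dp_t(r_t\mid h_{t-1}).
\end{equation}
Let $\pi$ be the final permutation, which maps positions to ranks. Let $\Gamma$ be the shape of the binary search tree obtained by inserting $z_1,\dots,z_d$ in turn, using $\prec$ for comparisons.

Fix values of $\pi$ and $\Gamma$. The ranks $r_1,\dots,r_t$ determine which nodes of $\Gamma$ hold $z_1,\dots,z_t$. This determines their final ranks and, through $\pi$, their final positions. So among the histories that lead to $(\pi,\Gamma)$, each $m_t$ is a function of $r_1,\dots,r_t$. Sum~\eqref{eq:history} over these histories, first over $r_d$, then over $r_{d-1}$, and so on. Each sum contributes a factor of at most $1$. Thus $\Pr[\pi,\Gamma\mid\omega]\le1/d!$.

There are at most $4^d$ tree shapes, so $\Pr[\pi\mid\omega]\le4^d/d!$ for every $\pi$. Since $M$ and $\omega$ determine $\pi$, we get $\E|M|\ge H(\pi\mid\omega)\ge\log d!-2d$. Some fixed sequence of positions attains at least this expectation.
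\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

We determined the memory needed to keep $\minhash$ permutations valid when features are inserted and deleted by position, for dense data and arbitrary fixed update sequences. Exact minwise independence under insertions costs $\Theta(1)$ bits per feature. After $T\ge d$ mixed updates it costs $\Theta(\log\min\{d,2+T/d\})$ bits per feature. To save more than a constant factor, one must either recompute sketches or use few approximate permutations, and Theorem~\ref{thm:main} says how much each option saves. The following questions remain open.
\begin{itemize}
\item What are the leading constants for one exact permutation, under insertions alone and under unlimited updates?
\item Can the self-contained exact scheme achieve its memory bound in the worst case? Our bound holds in expectation.
\item What is the optimal memory against adaptive insertions when an error $\eps>0$ is allowed?
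\end{itemize}

\begin{thebibliography}{99}
\bibitem{Anderson} T.~W. Anderson. On the distribution of the two-sample Cram\'er--von Mises criterion. \emph{Annals of Mathematical Statistics} 33, 1962.
\bibitem{Attiya} H.~Attiya, S.~Burckhardt, A.~Gotsman, A.~Morrison, H.~Yang and M.~Zawirski. Specification and complexity of collaborative text editing. \emph{PODC}, 2016.
\bibitem{BCFM} A.~Z. Broder, M.~Charikar, A.~M. Frieze and M.~Mitzenmacher. Min-wise independent permutations. \emph{Journal of Computer and System Sciences} 60:630--659, 2000.
\bibitem{CHL} X.~Chen, S.~Huang and X.~Li. Explicit min-wise hash families with optimal size. arXiv:2510.10431, 2025.
\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\bibitem{Ertl} O.~Ertl. SetSketch: filling the gap between MinHash and HyperLogLog. \emph{Proceedings of the VLDB Endowment} 14, 2021.
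\bibitem{Holland} W.~L. Holland. Succinct list indexing in optimal time. \emph{ISAAC}, 2022.
\bibitem{Indyk} P.~Indyk. A small approximately min-wise independent family of hash functions. \emph{Journal of Algorithms} 38, 2001.
\bibitem{bbit} P.~Li and A.~C. K\"onig. $b$-bit minwise hashing. \emph{WWW}, 2010.
\bibitem{OPH} P.~Li, A.~B. Owen and C.-H. Zhang. One permutation hashing. \emph{NIPS}, 2012.
\bibitem{NN} G.~Navarro and Y.~Nekrich. Optimal dynamic sequence representations. \emph{SIAM Journal on Computing} 43, 2014. arXiv:1206.6982.
\bibitem{NS} G.~Navarro and K.~Sadakane. Fully functional static and dynamic succinct trees. \emph{ACM Transactions on Algorithms} 10, 2014.
\bibitem{PK} R.~Pratap and R.~Kulkarni. Minwise-independent permutations with insertion and deletion of features. arXiv:2308.11240, 2023.
\bibitem{TIS} Y.~Takei, T.~Itoh and T.~Shinozaki. Constructing an optimal family of min-wise independent permutations. \emph{IEICE Transactions on Fundamentals} E83-A, 2000.
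\bibitem{Weidner} M.~Weidner. Text editing with character IDs: collaboration made simple. arXiv:2612.25200, 2026.
\bibitem{HMH} Y.~W. Yu and G.~M. Weber. HyperMinHash: MinHash in LogLog space. arXiv:1710.08436, 2017.
\end{thebibliography}

\end{document}
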